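# The Merge Tree of a Fractional Brownian Sheet Determines the Sheet and Its Hurst Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The merge tree of a function records the heights of its peaks and the levels at which they become connected. It contains no positions and is unchanged by every homeomorphism of the domain. We prove that, for $d\ge2$ and every $H\in(0,1)^d$, the merge tree of a fractional Brownian sheet on a box almost surely determines $H$, the box and the whole sample path, up to permuting and rescaling the coordinates. Applying an unknown increasing $C^2$ diffeomorphism to the values adds only an affine ambiguity in the values. We also construct from the tree an estimator of the ordered Hurst parameters. It is strongly consistent, at a logarithmic rate, uniformly over all homeomorphic deformations of the box and all sufficiently small uniform errors.

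## I. Introduction

Hurst parameters describe the roughness of a signal, and in several dimensions they serve as features for texture classification and medical imaging. A basic anisotropic model is the fractional Brownian sheet (fBs) of Kamont [2], which has one Hurst parameter for each axis. Wu and Ding [1] estimate these parameters by regressing the log-variances of tensor-product wavelet coefficients, and they prove asymptotic normality. Their wavelets must be aligned with the coordinates of the sheet. In a picture of a bent surface or a stretched tissue, these coordinates are unknown. It is therefore natural to ask whether the Hurst parameters belong to the texture itself or only to the coordinates in which it is drawn.

Earlier work on unknown coordinates assumes a smooth deformation. Roux et al. [3] estimate a rotation together with the scaling exponents of an operator scaling field. Cohen et al. [4] identify an isometry applied to the Brownian sheet. Guyon and Perrin [5] treat a class of smooth deformations by quadratic variations, and Anderes and Chatterjee [6] recover general smooth deformations of isotropic planar fields.

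We discard the domain altogether and keep only the merge tree. In one dimension, Picard [7] estimated the Hurst parameter of fractional Brownian motion (fBm) from its tree. That tree does not determine the path, because it forgets the left-to-right order of the branches (see also [8]). Perez [9] relates the dimension of the tree to Hölder regularity on general domains. This is a single number, so it cannot separate $d$ exponents.

Our main purpose is to show that, when $d\ge2$, the tree loses nothing except the symmetries of the model. For example, the Brownian sheet on $[0,1]^2$ is almost surely determined by its merge tree up to exchanging the two axes. To our knowledge, neither this fact nor the identifiability of the Hurst vector from the tree was known.

The mechanism is as follows. Locally, a sheet is close to a sum of functions of one variable, an approximation used by Dalang and Walsh [10] for Brownian level sets. Two nearby hills on a common hyperplane $\{t_i=c\}$ therefore carry nearly the same pattern of smaller peaks. We show that long patterns never match by accident, so the tree reveals which hills are aligned. The idea of assembling a random object from uniquely matching pieces is that of shotgun assembly [11]. Our peaks are the $h$-maxima of Neveu and Pitman [12]. Lengths are recovered with the truncated variation [13], whose asymptotics on a single line are essentially those of Picard's trimmed trees [7].

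Section II collects definitions and tools. Section III-A proves uniform sample path properties of the fBs. Section III-B states the reconstruction theorem (Theorem 4) and defines the estimator (Theorem 5). These are proved in Sections III-C and III-D. Section IV discusses sharpness and limitations.

## II. Preliminaries

Throughout, $d\ge2$ and $|\cdot|$ is the maximum norm. A *box* is a product of nondegenerate compact intervals in $[0,\infty)$. For subsets of a box $T$, topological notions, including the boundary $\partial$, are relative to $T$ unless stated otherwise. An *$i$-line* or *$i$-segment* is a line or segment in $T$ parallel to the $i$-th axis. A *contrast* is an increasing $C^2$ diffeomorphism of $\mathbb R$.

**Definition 1.** The fBs with Hurst parameter $H\in(0,1)^d$ is the continuous centered Gaussian field with
$$\mathbb E B^H(s)B^H(t)=\prod_{i=1}^d R_i(s_i,t_i),\qquad R_i(x,y)=\tfrac12\big(x^{2H_i}+y^{2H_i}-|x-y|^{2H_i}\big).$$

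We use the metric $\rho(s,t)=\max_i|s_i-t_i|^{H_i}$ and write $D(s,r)$ for the closed $\rho$-ball in $T$. The $\rho$-length of a segment is the $\rho$-distance between its ends.

**Definition 2.** Let $f$ be continuous on a box $T$, and let $h>0$. The *cap* $C_f(p,h)$ is the component of $\{f>f(p)-h\}$ that contains $p$. The point $p$ is an *$h$-peak* if $f\le f(p)$ on this cap, and a *peak* if it is an $h$-peak for some $h$. The *merge tree* of $f$ is the set $\mathcal P_f$ of peaks, regarded as an abstract set, together with the merge levels
$$m_f(p,q)=\sup_\gamma\min_\gamma f,$$
where $\gamma$ ranges over the paths in $T$ from $p$ to $q$. In particular, $m_f(p,p)=f(p)$.

We have $q\in C_f(p,h)$ if and only if $m_f(p,q)>f(p)-h$. The supremum of $f$ over a cap is attained at a peak in that cap. Two caps that meet are nested. Hence the tree determines which peaks are $h$-peaks and which of their caps are disjoint. Also, if $R\subset T$ is a box, $p\in R$, and $f\le f(p)-h$ on $\partial R$, then $C_f(p,h)\subset R$.

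We write $\|\cdot\|_{\mathcal H}$ for Cameron–Martin norms.

**Lemma 1.** *Let $X$ be a centered Gaussian element of $C(T)$, and let $\|u_a\|_{\mathcal H}\le\Lambda$ for $1\le a\le k$. Suppose that the Borel functionals $G_a$ satisfy, for all $f\in C(T)$ and $z\in\mathbb R$,*
$$G_a(f+zu_a)=G_a(f)+c_az,\qquad G_a(f+zu_b)=G_a(f)\quad(b>a),$$
*with constants $|c_a|\ge1$. Then $\mathbb P(\max_a|G_a(X)|\le\tau)\le(\Lambda\tau)^k$.*

*Proof.* The identities imply that the $u_a$ are linearly independent. Let $\Gamma$ be their Gram matrix. Write $X=X'+\sum_a\xi_au_a$, where $\xi\sim N(0,\Gamma^{-1})$ is independent of $X'$. By Hadamard's inequality, the density of $\xi$ is at most $(\Lambda/\sqrt{2\pi})^k$. Given $X'$, the admissible $\xi$ form a set of volume at most $(2\tau)^k$, as one sees by integrating in the order $\xi_k,\dots,\xi_1$. ∎

**Lemma 2.** *Consider fBm with index $H_i$.*

*(a) If $\phi\in C_c^\infty(0,\infty)$ is supported in an interval of length $6w$, with $|\phi|\le1$ and $|\phi''|\le Cw^{-2}$, then $\|\phi\|_{\mathcal H}\le C'w^{-H_i}$.*

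*(b) The increments of $u\in\mathcal H$ over nonoverlapping intervals $I_1,\dots,I_n\subset[0,1]$ satisfy*
$$\sum_k|\Delta_{I_k}u|\le\sqrt2\,n^{(1/2-H_i)^+}\|u\|_{\mathcal H}.$$

*Proof.* (a) The harmonizable representation gives $\|\phi\|_{\mathcal H}^2\le C\int|\hat\phi(\xi)|^2|\xi|^{2H_i+1}d\xi$, and $|\hat\phi(\xi)|\le Cw\min(1,|w\xi|^{-2})$.

(b) It suffices to bound the variance of a signed sum of the increments of fBm. If $H_i\ge1/2$, their covariances are nonnegative, so the variance is at most $1$. If $H_i<1/2$, the off-diagonal covariances are negative, while the sum of all covariances is nonnegative. The variance is then at most $2\sum_k|I_k|^{2H_i}\le2n^{1-2H_i}$. ∎

The Cameron–Martin space of the fBs is the tensor product of these spaces, and restriction to a box does not increase norms. We also use invariance of domain and three classical theorems.

**Theorem 1 (Gaussian concentration [14]).** *Let $X$ be a centered Gaussian element of $C(T)$. If a Borel functional satisfies $|G(f+u)-G(f)|\le\sigma\|u\|_{\mathcal H}$ for all $f$ and $u$, then $\mathbb P(|G(X)-\mathbb EG(X)|>z)\le2e^{-z^2/2\sigma^2}$.*

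**Theorem 2 (Kingman [15]).** *If $X_n\ge0$ are integrable and $X_{m+n}\le X_m+X_n\circ\vartheta^m$ for an ergodic measure-preserving map $\vartheta$, then $X_n/n\to\lim\mathbb EX_n/n$ almost surely.*

**Theorem 3 (Lebesgue covering theorem, in terms of maps [16]).** *A continuous map from an $n$-dimensional cube to a compact metric space of covering dimension less than $n$ has a fibre that meets two opposite faces.*

## III. Tree-based reconstruction and estimation

### A. Sample paths of fractional Brownian sheet

The scale $\eta$ always runs through the small negative powers of $2$. Put
$$\ell=\log(1/\eta),\qquad L=\ell^{\nu},\qquad\lambda=e^{\ell/\log\ell},\qquad\epsilon=\eta/\lambda,$$
where $\nu=\nu(H)$ is fixed in Proposition 1. Every power of $L$ is $o(\lambda)$, and $\lambda=\eta^{-o(1)}$. The proposition uses three notions.

*Relations.* Let $w_i=(\epsilon/2L)^{1/H_i}$. For $x\in\mathbb Z^d$, the *cell* $x$ is $T\cap\prod_i[x_iw_i,(x_i+1)w_i]$, when this set is nonempty. Let $M(x)$ be the maximum of $f$ on it. The *window* with centre $z$ consists of the cells that meet $D(z,\lambda\eta)$. A *$\tau$-relation* between windows $W,W'$ is a quadruple $x^1,x^2\in W$, $x^3,x^4\in W'$ with
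$$|M(x^1)-M(x^2)-M(x^3)+M(x^4)|\le\tau.\tag{1}$$

Give the entries $x^1_i,\dots,x^4_i$ the signs $+,-,-,+$, and split their set of values into maximal runs of consecutive integers. A run is *charged* if the signs of the entries in it have nonzero sum. Let $E_i(W,W',\tau)$ be the union of the charged runs of all $\tau$-relations. Define $E_i^*(W,W',\tau)$ in the same way, but form the runs and charges from $x_i^1,x_i^2$ alone.

*Truncated variation.* For a segment $I$, let $V_h(f;I)=\sup\sum_k(|\Delta_{I_k}f|-h)^+$, where the supremum is over finite families of nonoverlapping subsegments.

*Brackets.* Let $\gamma,\gamma':[0,1]\to T$ be affine parametrizations of an $i$-segment and an $i'$-segment. Put $X_k=n^{H_i}[f(\gamma(\frac kn))-f(\gamma(\frac{k-1}n))]$, and define $X'_k$ likewise from $\gamma'$ and $H_{i'}$. Set $\langle\gamma,\gamma'\rangle_f=\lim_n\frac1n\sum_{k\le n}X_kX_k'$.

**Proposition 1.** *Let $T\subset(0,\infty)^d$ be a box. There is $\nu=\nu(H)$ such that $f=B^H|_T$ almost surely has the following properties, for every contrast $\chi$ and $F=\chi\circ f$. Properties (i)–(iv) hold for all sufficiently small $\eta$, uniformly in $u,v\in[\eta^2,1]$ and in the points, segments and windows concerned.*

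*(i) If $\rho(s,t)\le u$, then $|F(s)-F(t)|\le Lu$.*

*(ii) Over a common interval of $\rho$-length at most $u$, the increments of $F$ along two $i$-lines at $\rho$-distance at most $v$ differ by at most $Luv$.*

*(iii) Every $i$-segment of $\rho$-length $u$ has a subsegment on which the maximum of $F$ exceeds both end values by at least $u/L$.*

*(iv) For each $\kappa>0$ there is a constant $K$ such that, for small $\eta$, $\#E_i(W,W',\eta^{1+\kappa})\le K$. Also $\#E^*_i(W,W',\eta^{7/4})\le K$ if the centres of $W$ and $W'$ are at $\rho$-distance at least $\eta^{1/2}$.*

*(v) There are constants $c(H_i)\in(0,\infty)$ such that, for every $i$-segment $I$ through a point $t$,*
$$\lim_{h\to0}h^{1/H_i-1}V_h(F;I)=c(H_i)\prod_{j\ne i}t_j^{H_j/H_i}\int_I\chi'(f)^{1/H_i}.$$

*(vi) If $i=i'$ and $\gamma_i=\gamma_i'$, then $\langle\gamma,\gamma'\rangle_f>0$. If $i\ne i'$, or if $i=i'$ and $\gamma_i,\gamma_i'$ have disjoint ranges, then $\langle\gamma,\gamma'\rangle_f=0$.*

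*Proof.* Call an event *overwhelming* if its failure probability decays faster than every power of the small parameter, which is $\eta$ or $1/n$. A uniformly overwhelming estimate holds eventually for all configurations of boundedly many points in a grid of polynomial size, by a union bound and the Borel–Cantelli lemma. The paths are Hölder continuous, so rounding to a sufficiently fine such grid changes $f$ by less than any prescribed power of the parameter. We call this the *grid argument*.

We first prove (i)–(iii) for $f$, with a power $\ell^{\nu_0}$ in place of $L$.

(i), (ii) These differences are centered Gaussian, with standard deviations at most $Cu$ and $Cuv$. The bounds $\ell u/4$ and $\ell uv/8$ are therefore overwhelming, and the grid argument applies.

(iii) Parametrize the segment by $[0,1]$. The increments of $f$ are those of $\sigma uZ$, where $Z$ is an fBm with index $H_i$, and $\sigma=\prod_{j\ne i}t_j^{H_j}$ is bounded above and below. Cut $[0,1]$ into $2n$ equal intervals and put
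$$G=\sum_{k\le n}\min(\Delta_{2k-1}Z,-\Delta_{2k}Z)^+.$$
Then $\mathbb EG=cn^{1-H_i}$ with $c>0$. By Lemma 2(b) and Theorem 1, $G\ge\mathbb EG/2$ except with probability $2\exp(-c'n^{1-H_i})$. This is overwhelming for $n=\lceil\ell^{2/(1-H_i)}\rceil$. Some term of $G$ is then at least $cn^{-H_i}/2$, and the grid argument applies.

Composition with $\chi$ changes the bounds in (i) and (iii) by constant factors. By the mean value formula, it changes the bound in (ii) to $C\ell^{2\nu_0}uv$. So $\nu=3\nu_0$ works for every $\chi$.

(iv) It suffices to treat rational $\kappa$. Let $Q=\sum_i1/H_i$, choose $k$ with $k\min(\kappa,1/4)>2Q+1$, and put $K=36k$.

Suppose that $\#E_i>K$. Then we can choose $k$ relations in turn, the $a$-th having a charged run $J_a$ at distance at least $2$ from the $i$-th entries of all earlier relations. Indeed, runs have at most four elements, and fewer than $36k$ integers lie within distance $4$ of the earlier entries.

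Fix such a list of cells and runs. Let $\phi_a$ be a bump that equals $1$ on the grid intervals indexed by $J_a$ and vanishes on those whose index is at distance at least $2$ from $J_a$. On $T$, put $u_a(t)=\phi_a(t_i)$. Lemma 2(a), with fixed cutoffs in the other variables, gives $\|u_a\|_{\mathcal H}\le Cw_i^{-H_i}=\eta^{-1-o(1)}$.

Let $G_a$ be the signed sum in (1) for the $a$-th quadruple. Lemma 1 applies, with $c_a$ equal to the charge of $J_a$. Thus all $k$ quadruples are $\eta^{1+\kappa}$-relations with probability at most $\eta^{k\kappa-o(1)}$. There are at most $\eta^{-2Q-o(1)}$ lists, since the first cell in each window has $\eta^{-Q-o(1)}$ choices and every other cell has $\eta^{-o(1)}$. The Borel–Cantelli lemma proves the first assertion.

For the second assertion, choose $j$ such that the centres differ by at least $\eta^{1/(2H_j)}$ in coordinate $j$. If $j=i$, the functions $u_a$ already vanish on the cells of $W'$. Otherwise multiply them by a bump $\psi(t_j)$ that equals $1$ on the cells of $W$ and $0$ on those of $W'$. This multiplies the norm bound by $C\eta^{-1/2}$. Each list now has probability at most $\eta^{k/4-o(1)}$, and we conclude as before.

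(v) If $I$ is cut into $I'$ and $I''$, then
$$0\le V_h(f;I)-V_h(f;I')-V_h(f;I'')\le h.\tag{2}$$
The variable $V_1(Z;[0,1])$ has positive mean. It is integrable, being bounded by a power of a Hölder seminorm of $Z$. The increments of $Z$ are ergodic, so Theorem 2 applies to $V_1(Z;[0,n])+1$. It gives $V_1(Z;[0,n])/n\to c(H_i)$, and the left inequality in (2) gives $c(H_i)>0$. By self-similarity, $h^{1/H_i-1}V_h(Z;[0,1])\to c(H_i)$ in probability.

Take $\alpha<H_i$ close to $H_i$, and let $V'_h$ be the supremum restricted to at most $h^{-1/\alpha}$ intervals. By Hölder continuity, $V_h'=V_h$ for small $h$, simultaneously on all $i$-lines. By Lemma 2(b), the functional $h^{1/H_i-1}V_h'$ has Lipschitz constant at most
$$Ch^{1/H_i-1-(1/2-H_i)^+/\alpha},$$
which is a positive power of $h$. Theorem 1 shows that its mean tends to $c(H_i)$, and that it is overwhelmingly within any fixed distance of $c(H_i)$.

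Now use the scaling $V_h(aZ)=aV_{h/a}(Z)$ and the grid argument. They give (v) for $F=f$, along $h=1/n$, on all $i$-segments whose projections have rational ends. Monotonicity in $h$ and $I$ removes both restrictions. For general $\chi$, cut $I$ into pieces on which $\chi'(f)$ is nearly constant, and use (2) and the same scaling.

(vi) The covariance matrix of $(X_k)$ has absolute row sums $O(n^{(2H_i-1)^+})$, and similarly for $(X'_k)$. Hence the functionals $(\frac1n\sum_k(X_k\pm X_k')^2)^{1/2}$ have Lipschitz constants $O(n^{-c})$ with $c>0$. Their second moments are bounded. By Theorem 1, polarization and the grid argument,
$$\frac1n\sum_k(X_kX_k'-\mathbb EX_kX_k')\to0$$
for all $\gamma,\gamma'$ simultaneously.

It remains to compute the means. If $i=i'$ and $\gamma_i=\gamma_i'$, then $\mathbb EX_kX'_k$ is a positive constant, since each $R_j$ is positive on $(0,\infty)^2$. If $i=i'$ and the ranges are disjoint, it is $O(n^{2H_i-2})$. If $i\ne i'$, it is a constant times $n^{H_i+H_{i'}}$ times the product of an increment of a section of $R_i$ and an increment of a section of $R_{i'}$. The first section has bounded variation and the second is $H_{i'}$-Hölder. So the average over $k$ is $O(n^{H_i-1})$. ∎

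**Definition 3.** Let $T$ be any box, and put $T_k=T\cap[1/k,\infty)^d$. A function $f\in C(T)$ is *$H$-regular* if it vanishes at the points with a zero coordinate, does not attain its maximum at such a point, and has the properties of Proposition 1 on $T_k$ for all large $k$.

Since fBm takes positive values arbitrarily near the origin, $B^H|_T$ is almost surely $H$-regular.

### B. Reconstruction of the sheet and estimation of the Hurst parameters

A linear map $A$ is *monomial* if $(At)_{\pi(i)}=a_it_i$ for a permutation $\pi$ and numbers $a_i>0$.

**Theorem 4.** *Let $d\ge2$. Let $f$ be $H$-regular on a box $T$, let $g$ be $H'$-regular on a box $T'$, and let $\chi$ be a contrast. Suppose that a bijection $\Phi:\mathcal P_f\to\mathcal P_g$ satisfies*
$$m_g(\Phi p,\Phi q)=\chi(m_f(p,q))\qquad\text{for all }p,q\in\mathcal P_f.$$
*Then there is a monomial map $A$ such that*
$$T'=AT,\qquad H'_{\pi(i)}=H_i\quad(1\le i\le d),\qquad g\circ A=\chi\circ f.$$
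*Moreover, $\chi$ is affine on $f(T)$, with slope $\prod_ia_i^{H_i}$.*

**Remark 1.** The theorem is deterministic, so it holds almost surely for two sheets under any coupling. To reconstruct a sheet from its tree, one may take any regular function with that tree. If $T=T'=[0,1]^d$, then $A$ is a permutation of the coordinates.

We next define the estimator. Let $Y$ be a continuous function on a box, and let $p^*$ be a highest peak. A *table* of size $n_1\ge\dots\ge n_d\ge\lambda$ is a family of $\epsilon$-peaks
$$p(a)\in C_Y(p^*,\eta/2),\qquad a\in\prod_m\{1,\dots,n_m\},$$
whose caps $C_Y(p(a),\epsilon)$ are pairwise disjoint, and such that for some functions $v_1,\dots,v_d$,
$$\Big|Y(p(a))-\sum_{m=1}^dv_m(a_m)\Big|\le\eta^{3/2}\qquad\text{for all }a.\tag{3}$$
Let $N_m$ be the largest value of $n_m$ over all tables, and put
$$\hat H_m=\frac{\log\lambda}{\log N_m}.$$
If there is no table, put $\hat H_m=0$. The estimator uses only the merge tree of $Y$.

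**Theorem 5.** *Let $d\ge2$, let $f$ be $H$-regular on $T$, and let $\chi$ be a contrast. Write $H_{(1)}\le\dots\le H_{(d)}$ for the ordered parameters. There are $C,\eta_0>0$, depending only on $H,T,f,\chi$, with the following property. If $\eta<\eta_0$, $\Psi$ is any homeomorphism from a box onto $T$, and $Y$ is continuous with $\|Y-\chi\circ f\circ\Psi\|_\infty\le\eta^2$, then*
$$\max_m|\hat H_m-H_{(m)}|\le C\,\frac{(\log\log(1/\eta))^2}{\log(1/\eta)}.$$

**Remark 2.** Suppose that $\Psi:[0,1]^d\to T$ is a Hölder homeomorphism with unknown exponent. Observe $\chi\circ B^H\circ\Psi$ on the grid of mesh $1/n$, with errors at most $n^{-c}$ for some $c>0$. Let $Y$ be the multilinear interpolant, and take $\eta=2^{-\lfloor\log n/\log\log n\rfloor}$. The hypothesis of Theorem 5 holds for large $n$, so $\hat H$ is strongly consistent.

### C. Proof of Theorem 4

In Lemmas 3–7 the boxes lie in $(0,\infty)^d$, and $F=\chi\circ f$. The scale $\eta$ is sufficiently small, uniformly in the points concerned. Items (i)–(vi) refer to Proposition 1.

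For $\epsilon\le h\le4\eta$, property (iii) has two consequences on every $i$-line.

**(A)** A segment on which $F$ oscillates by at most $h$ has $\rho$-length less than $2Lh$.

**(B)** Every segment of $\rho$-length $Lh$ contains an $h$-peak of the restriction of $F$ to the line, together with the closure of its $h$-cap in the line.

Suppose that $\rho(x,t)\le u$, and let $F_i$ be the restriction of $F$ to an $i$-line within $\rho$-distance $r$ of $x$, where $\eta^2\le u\le1-r$. Changing one coordinate at a time and using (ii), we obtain
$$\Big|F(t)-F(x)-\sum_i\big(F_i(t_i)-F_i(x_i)\big)\Big|\le dLu(u+r).\tag{4}$$
Call $x$ an *$(h,r)$-node* if such lines can be chosen so that $x_i$ is an $h$-peak of $F_i$ for each $i$. Its box $R_x$ is the product of the closures of these $d$ one-dimensional $h$-caps.

**Lemma 3.** *Fix $\kappa>0$. Let $x$ be an $(h,r)$-node with $\epsilon\le h\le4\eta$ and $\eta\le r\le\eta^\kappa$, and put $e=L^4\eta r$. Then*
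$$F\le F(x)+e\ \text{ on }R_x,\qquad F\le F(x)-h+e\ \text{ on }\partial R_x.$$
*If $Y$ is continuous and $\|Y-F\|_\infty\le\eta^2$, then any maximizer $p$ of $Y$ on $R_x$ is a $(2h/3)$-peak of $Y$ with $C_Y(p,2h/3)\subset R_x$, and $|Y(p)-F(x)|\le2e$.*

*Proof.* By (A), we may use (4) with $u=8L\eta$, and its right side is at most $e$. On $R_x$ each term $F_i(t_i)-F_i(x_i)$ is nonpositive. On $\partial R_x$ one of them equals $-h$. This proves the two bounds. They give $|Y(p)-F(x)|\le2e$, and $Y\le Y(p)-h+3e$ on $\partial R_x$. Finally, $e=o(\epsilon)$. ∎

Applying (B) with $h=3\eta$ on the lines through a point $s$, and then Lemma 3, shows that
$$D(s,3L\eta)\text{ contains a }2\eta\text{-peak of }F.\tag{5}$$
In particular, peaks are dense.

Call $p$ an *$\eta$-top* of $Y$ if $Y\le Y(p)+\eta/(4d)$ on $C_Y(p,\eta)$. For a peak, this property can be read from the tree. The next lemma turns it into spatial information.

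**Lemma 4.** *If $Y$ is continuous, $\|Y-F\|_\infty\le\eta^2$, and $p$ is an $\eta$-top of $Y$, then $C_Y(p,\eta/2)\subset D(p,4L\eta)$.*

*Proof.* Restrict $Y$ to the $i$-line through $p$, and let $I_i$ be the closure of the $\eta$-cap of $p$ in that line. There $F$ oscillates by at most $2\eta$, so $I_i$ has $\rho$-length less than $4L\eta$ by (A). On the boundary of $\prod_iI_i$, formula (4) gives
$$Y\le Y(p)-\eta+\eta/4+\eta^{2-o(1)}\le Y(p)-\eta/2.$$
The cap therefore lies in this box. ∎

We now show that matching patterns of peaks must be aligned.

**Lemma 5.** *Fix $\kappa>0$, and let $k\ge\ell$. Let $p^1,\dots,p^k\in D(z,\lambda\eta)$ and $q^1,\dots,q^k\in D(z',\lambda\eta)$ be $\epsilon$-peaks of $f$. Assume that, for all $a\ne b$,*
$$p^b\notin C_f(p^a,\epsilon),\qquad|f(p^a)-f(p^b)-f(q^a)+f(q^b)|\le\tau.$$
*If $\tau\le\eta^{1+\kappa}$, then $\min_i|z_i-z_i'|\le3\lambda\eta$. If $\tau\le\eta^{7/4}$, then $|z-z'|\le\eta^{1/2}$.*

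*Proof.* By (i), a cell that contains an $\epsilon$-peak lies in its $\epsilon$-cap. So the maximum on that cell is the height of the peak, and the $p^a$ lie in distinct cells $x(a)$. For some $i$, the integers $x_i(a)$ take at least $\ell^{1/d}$ values. For each $a$, choose $b$ with $|x_i(a)-x_i(b)|\ge2$. The cells of $p^a,p^b,q^a,q^b$ form a $\tau$-relation.

If $|z_i-z_i'|^{H_i}>3\lambda\eta$, then $\{x_i(a)\}$ is a charged run of this relation. Hence $\#E_i\ge\ell^{1/d}$, which contradicts (iv) when $\tau\le\eta^{1+\kappa}$. In every case $\#E_i^*\ge\ell^{1/d}$, so (iv) forces $\rho(z,z')<\eta^{1/2}$ when $\tau\le\eta^{7/4}$. Both assertions follow because $y\le y^{H_i}$ for $0\le y\le1$. ∎

Let $U\subset T$ be open. A *tree map on $U$* is an injection $\Phi:\mathcal P_F\cap U\to\mathcal P_g$ such that:

- $g\circ\Phi=F$;
- whenever $p$ is a peak and the closure of $C_F(p,h)$ lies in $U$, the peaks in $C_F(p,h)$ are mapped onto the peaks in $C_g(\Phi p,h)$.

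In the next two lemmas, $\Phi$ is a tree map and $T_0\subset U$ is a fixed box.

**Lemma 6.** *Fix $\kappa>0$, and let $\eta\le r\le\eta^\kappa$. Let $s,t$ be $(2\eta,r)$-nodes within $\rho$-distance $\lambda\eta$ of $T_0$, with $\rho(s,t)\le r$ and $s_i=t_i$ for some $i$. Then all peaks $p\in D(s,\eta/L^2)$ and $q\in D(t,\eta/L^2)$ satisfy*
$$\min_j|\Phi_j(p)-\Phi_j(q)|\le3\lambda\eta.$$
*If $r\le L^2\eta$, they also satisfy $|\Phi p-\Phi q|\le\eta^{1/2}$.*

*Proof.* On $D(s,\eta/L^2)$ we have $|F-F(s)|\le\eta/L$. So this ball lies in $C_F(p,\eta/2)$. By Lemma 3, $C_F(p,\eta)\subset R_s\subset U$, and $p$ is an $\eta$-top. Hence $\Phi p$ is an $\eta$-top of $g$. By Lemma 4 for $g$, all peaks in the ball are mapped within distance $\lambda\eta$ of $\Phi p$, in the metric defined by $H'$. The same holds for $t$ and $q$.

Use (B) to choose $k=\lceil\ell\rceil$ points $x^1,\dots,x^k$ that are $3\epsilon$-peaks on the $i$-line through $s$, with disjoint closed caps inside $D(s,\eta/L^2)$. For each $j\ne i$, choose a $3\epsilon$-peak $y_j$ on the $j$-line through $s$ and a $3\epsilon$-peak $y_j'$ on the $j$-line through $t$, with closed caps inside the respective balls.

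Write the $i$-th coordinate first. The points $(x^a,y)$ and $(x^a,y')$ are $(3\epsilon,2r)$-nodes. Since $s_i=t_i$, their boxes lie in the respective balls. Lemma 3 gives $\epsilon$-peaks $p^a$ and $q^a$ in these boxes, and the $\epsilon$-caps of the $p^a$ are disjoint. By Lemma 3 and (ii),
$$|F(p^a)-F(p^b)-F(q^a)+F(q^b)|\le L^5\eta r.$$
The right side is at most $\eta^{1+\kappa/2}$, and it is at most $\eta^{7/4}$ when $r\le L^2\eta$. Apply Lemma 5 for $g$ to the points $\Phi p^a$ and $\Phi q^a$, with centres $\Phi p$ and $\Phi q$. ∎

**Lemma 7.** *There is $C$ such that $|\Phi p-\Phi q|\le C\rho(p,q)^{1/2}$ for all peaks $p,q\in T_0$.*

*Proof.* First let $p,q$ be $2\eta$-peaks within $\rho$-distance $r=L^2\eta$ of each other and of $T_0$. A $2\eta$-peak is also a $2\eta$-peak on each line through it. Hence $p$, $q$ and $z=(p_1,q_2,\dots,q_d)$ are $(2\eta,r)$-nodes. The point $z$ shares a coordinate with $p$ and, since $d\ge2$, one with $q$. Choose a peak in $D(z,\eta/L^2)$ and apply Lemma 6 twice. This gives
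$$|\Phi p-\Phi q|\le2\eta^{1/2}.\tag{6}$$

For an arbitrary peak $p\in T_0$, use (5) to choose $2\eta$-peaks $p_\eta\in D(p,3L\eta)$, taking $p_\eta=p$ for all sufficiently small $\eta$. Apply (6) to $p_{2\eta}$ and $p_\eta$, and sum over the scales. This gives $|\Phi p-\Phi p_\eta|\le C\eta^{1/2}$, uniformly in $p$. If $\eta/2<\rho(p,q)\le\eta$, then (6) also applies to $p_\eta$ and $q_\eta$. This proves the bound at small distances, and boundedness of $T'$ covers the rest. ∎

Lemma 7 will turn an isomorphism of trees into a homeomorphism. The next proposition identifies such homeomorphisms.

**Proposition 2.** *Let $f,g$ be regular functions and $\chi$ a contrast, as in Theorem 4. Let $U\subset T$ and $U'\subset T'$ be open in $\mathbb R^d$, and let $\Phi:U\to U'$ be a homeomorphism with $g\circ\Phi=\chi\circ f$. Then near each point of $U$ the map $\Phi$ is monomial, $H'_{\pi(i)}=H_i$, and $\chi'(f)=\prod_ia_i^{H_i}$.*

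*Proof.* The statement is local, so we may assume that both boxes lie in $(0,\infty)^d$.

*Step 1: Hölder bounds.* Let $C$ be a component of $\{F>c\}$ whose closure lies in $U$. Then $\Phi(C)$ is open and connected, $g>c$ on it, and $g=c$ on its boundary. So it is a component of $\{g>c\}$. By Lemma 4, every peak has arbitrarily small caps. The same facts hold for $\Phi^{-1}$, with the pair $(\chi^{-1}\circ g,f)$ in place of $(F,g)$. Thus both maps restrict to tree maps.

By Lemma 7 and the density of peaks, $\Phi$ and $\Phi^{-1}$ are locally $\alpha$-Hölder, where $\alpha=\frac12\min_i\min(H_i,H_i')$. Fix a small cube $T_0$ such that these bounds hold on neighbourhoods of $T_0$ and $\Phi(T_0)$.

*Step 2: approximate alignment.* For small $\delta$, put $\theta=\delta^{2/\alpha}$. We claim that
$$s,t\in T_0,\quad s_i=t_i,\quad|s-t|\le\delta\quad\Longrightarrow\quad\min_j|\Phi_j(s)-\Phi_j(t)|\le\theta.\tag{7}$$
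Choose $\eta\in(\theta^{2/\alpha}/2,\theta^{2/\alpha}]$ and put $r=\delta^\alpha$. Then $\rho(s,t)+4L\eta\le r\le\eta^\kappa$ for a fixed $\kappa>0$.

By (B), choose a $2\eta$-peak on each of the $d$ lines through $s$, and on each $j$-line through $t$ with $j\ne i$. Use the peak on the $i$-line through $s$ for both points. This gives $(2\eta,r)$-nodes $s'\in D(s,2L\eta)$ and $t'\in D(t,2L\eta)$ with $s_i'=t_i'$. Apply Lemma 6 to peaks near $s'$ and $t'$, and then use the Hölder bound. The minimum in (7) is at most
$$3\lambda\eta+C(L\eta)^\alpha\le\eta^{\alpha/2}\le\theta.$$

*Step 3: exact alignment.* A *slice* is a set $T_0\cap\{t_i=c\}$. A *flat* is a set $\{x:x_j=b,\ x_l=b'\}$ with $j\ne l$. We first show:

(∗) If $S$ is a $(d-1)$-dimensional cube of side at least $\delta/2$ in a slice, then the closed $4\theta$-neighbourhoods of $d^2$ flats cannot cover $\Phi(S)$.

Suppose that they do. Let $Z_j$ be the set of values that these flats prescribe for coordinate $j$. Define $P:\mathbb R^d\to\mathbb R^d$ by
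$$P_j(x)=\int_0^{x_j}\mathbf 1\{\operatorname{dist}(y,Z_j)>4\theta\}\,dy.$$
This map moves points by at most $8d^2\theta$, and it sends each of the neighbourhoods into a flat. So $P\circ\Phi$ maps $S$ onto a compact set of dimension at most $d-2$. By the Hölder bound for $\Phi^{-1}$, its fibres have diameter at most $C\theta^\alpha=C\delta^2<\delta/2$. This contradicts Theorem 3 and proves (∗).

Now let $S$ have side $\delta$. We claim that some $\Phi_j$ oscillates by at most $4\theta$ on $S$. Otherwise, fix $b\in\Phi(S)$, and for each $j$ choose $b^j\in\Phi(S)$ with $|b^j_j-b_j|>2\theta$. By (7), any $x\in\Phi(S)$ satisfies $|x_j-b_j|\le\theta$ for some $j$. It also satisfies $|x_l-b_l^j|\le\theta$ for some $l$, and necessarily $l\ne j$. This contradicts (∗).

By (∗) again, a cube of side $\delta/2$ admits at most one index $j$ with oscillation at most $4\theta$. Take $\delta$ to divide the side of $T_0$, and cover the slice by cubes of side $\delta$ shifted in steps of $\delta/2$. Neighbouring cubes have the same index $j$. So $\Phi_j$ oscillates by at most $C\theta/\delta$ on the whole slice. Letting $\delta\to0$, we find that some $\Phi_j$ is constant on the slice. By (∗), this $j$ is unique.

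For fixed $i$, the sets of values $c$ that belong to the different indices $j$ are closed and disjoint, and they cover an interval. Hence $j=\pi(i)$ does not depend on $c$. No coordinate of $\Phi$ is constant on $T_0$, so $\pi$ is injective. Therefore
$$\Phi_{\pi(i)}(t)=\phi_i(t_i)\quad\text{on }T_0,$$
where each $\phi_i$ is continuous and strictly monotone.

*Step 4: lengths.* For an $i$-segment $I\subset T_0$, we have $V_h(F;I)=V_h(g;\Phi(I))$ for every $h$. The growth rates in (v) give $H'_{\pi(i)}=H_i$. Identifying $I$ with its projection, the limits in (v) then give
$$|\phi_i(I)|\prod_{j\ne i}\phi_j(t_j)^{H_j/H_i}=\prod_{j\ne i}t_j^{H_j/H_i}\int_I\chi'(f)^{1/H_i}.$$
Thus every $\phi_i$ is $C^1$, and
$$\chi'(f(t))=|\phi_i'(t_i)|^{H_i}\prod_{j\ne i}\big(\phi_j(t_j)/t_j\big)^{H_j}.\tag{8}$$

The right side is $C^1$ in $t_j$ for $j\ne i$. If $\chi''(f(t))\ne0$ at some point, then $f$ is $C^1$ on a $j$-segment, which contradicts (v). So $\chi'(f)$ is constant on $T_0$. Since $d\ge2$, formula (8) shows that each $\phi_j(t_j)/t_j$ is a positive constant $a_j$, and that $\chi'(f)=\prod_ja_j^{H_j}$. ∎

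*Proof of Theorem 4.* The boxes may now contain points with a zero coordinate. At such points $F=\chi(0)$ and $g=0$. Put
$$\Omega=\{t\in T:F(t)\notin\{0,\chi(0)\}\},\qquad\Omega'=\{t\in T':g(t)\notin\{0,\chi(0)\}\}.$$
By (iii), these open sets meet every axis-parallel segment in the Euclidean interior of their boxes.

Given $s\in\Omega$, choose a short open interval $J\ni F(s)$ whose closure avoids $0$ and $\chi(0)$. The sets $F^{-1}(\bar J)$ and $g^{-1}(\bar J)$ lie in $(1/k,\infty)^d$ for large $k$. Peaks with height in $J$, and caps whose closures lie in $F^{-1}(J)$ or $g^{-1}(J)$, are unchanged when $T,T'$ are replaced by $T_k,T_k'$. So $\Phi$ is a tree map on $F^{-1}(J)$ for these smaller boxes.

By Lemma 7 and the density of peaks, $\Phi$ extends continuously to a map $\Omega\to\Omega'$ with $g\circ\Phi=F$. The same applies to $\Phi^{-1}$, so the extension is a homeomorphism. By invariance of domain, it maps the Euclidean interior $\Omega^\circ$ onto $\Omega'^\circ$. By Proposition 2, it is locally monomial there.

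It remains to show that the local maps agree. Let $s,t\in\Omega^\circ$ satisfy $s_i=t_i$, and let $(\pi,a)$ and $(\pi',a')$ describe $\Phi$ near these points. Take short $i$-segments $\gamma,\gamma'$ through $s,t$ with $\gamma_i=\gamma_i'$. Along each of them, $g\circ\Phi$ is an increasing affine function of $f$. Also $H'_{\pi(i)}=H'_{\pi'(i)}=H_i$. Hence $\langle\Phi\gamma,\Phi\gamma'\rangle_g$ is a positive multiple of $\langle\gamma,\gamma'\rangle_f$, which is positive by (vi).

Property (vi) for $g$ now gives $\pi(i)=\pi'(i)$. It also shows that the ranges of $a_i\gamma_i$ and $a_i'\gamma_i$ meet, however short the segments are. Since $s_i>0$, we get $a_i=a_i'$.

Thus $(\pi(i),a_i)$ depends only on $s_i$. It is a locally constant function, defined on the whole interior of the $i$-th side of $T$, so it is constant. Therefore $\Phi$ equals a single monomial map $A$ on $\Omega^\circ$. Since $\Omega^\circ$ and $\Omega'^\circ$ are dense, all the conclusions follow by continuity. ∎

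### D. Proof of Theorem 5

Composition with $\Psi^{-1}$ preserves the tree, so we may take $\Psi$ to be the identity. We may also order the axes so that $H_1\le\dots\le H_d$. All caps involved lie in $\{F\ge\max F-2\eta\}$. For small $\eta$, this set lies in $(1/k,\infty)^d$ for a fixed $k$. We may therefore replace $T$ by $T_k$.

*Lower bound.* The ball $D(p^*,\eta/L^2)$ lies in $C_Y(p^*,\eta/2)$. By (B), the $i$-line through $p^*$ has
$$n_i=\big\lceil(\lambda/L^4)^{1/H_i}\big\rceil\ge\lambda$$
points that are $3\epsilon$-peaks of $F$ on the line, with disjoint closed caps inside this ball. All points of the resulting product grid are $(3\epsilon,\eta)$-nodes. Lemma 3 gives an $\epsilon$-peak of $Y$ in each of their boxes, and these peaks have disjoint caps. By Lemma 3 and (4), their heights are additive up to $\eta^{2-o(1)}$. They form a table, so
$$N_m\ge(\lambda/L^4)^{1/H_m}.\tag{9}$$

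*Upper bound.* Take any table. Since $p^*$ is an $\eta$-top, Lemma 4 places the table in $D(p^*,4L\eta)$. Let $x(a)$ be a cell containing $p(a)$. These cells belong to one window $W$, and $x_i(a)$ takes at most $\mu_i=(\lambda L^3)^{1/H_i}$ values.

On a cell, $Y$ oscillates by less than $\epsilon$. So the cell $x(a)$ lies in the $\epsilon$-cap of $p(a)$. Hence the cells are distinct, and
$$|\chi(M(x(a)))-Y(p(a))|\le\eta^2.$$
The heights $Y(p(a))$ lie in an interval of length $\eta/2$. Taylor's formula for $\chi^{-1}$ and (3) show that $M(x(a))$ is additive up to $C\eta^{3/2}$.

Fix $m$ and write $a=(\xi,\zeta)$, where $\xi=a_m$ and $\zeta$ collects the other indices. Then every quadruple
$$x(\xi,\zeta),\quad x(\xi',\zeta),\quad x(\xi,\zeta'),\quad x(\xi',\zeta')$$
is an $\eta^{4/3}$-relation. By (iv), the set $E_i=E_i(W,W,\eta^{4/3})$ has at most $K$ elements. Define a pseudometric on $\mathbb Z$ by
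$$\delta_i(y,y')=\min\{|y-y'|,\ \operatorname{dist}(y,E_i)+\operatorname{dist}(y',E_i)\}.$$
Its balls of radius $6$ contain at most $13(K+1)$ integers.

Consider the run that contains the first entry $x_i(\xi,\zeta)$. If it is uncharged, it contains an entry with sign $-$. If it is charged, then some charged run contains an entry with sign $-$, because the total charge is zero. In both cases,
$$\min\big\{\delta_i(x_i(\xi,\zeta),x_i(\xi',\zeta)),\ \delta_i(x_i(\xi,\zeta),x_i(\xi,\zeta'))\big\}\le3.\tag{10}$$

Say that $i$ *ignores* $m$ if changing $a_m$ alone always moves $x_i(a)$ by at most $6$ in $\delta_i$. Suppose that this fails with the other indices equal to $\zeta_0$. Then for every $\xi$ there is $\xi'$ with $\delta_i(x_i(\xi,\zeta_0),x_i(\xi',\zeta_0))>3$. By (10),
$$\delta_i(x_i(\xi,\zeta_0),x_i(\xi,\zeta))\le3\qquad\text{for all }\xi,\zeta.$$
So $i$ ignores every index other than $m$.

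The sets $S_m=\{i:i\text{ does not ignore }m\}$ are therefore disjoint. Varying $a_m$ alone produces $n_m$ distinct cells, so
$$\lambda\le n_m\le(13(K+1))^d\prod_{i\in S_m}\mu_i.$$
Since $\lambda\to\infty$, each $S_m$ is nonempty. These $d$ disjoint sets must then be singletons. Both $(n_m)$ and $(\mu_i)$ are nonincreasing, so $n_m\le C\mu_m$.

Together with (9), this gives $\log N_m=H_m^{-1}\log\lambda+O(\log\ell)$. Since $\log\lambda=\ell/\log\ell$, the theorem follows. ∎

## IV. Discussion

*The remaining ambiguity.* The monomial maps in Theorem 4 cannot be removed. If $f$ is an fBs and $g(At)=\prod_ia_i^{H_i}f(t)$, then $g$ is an fBs with permuted parameters. The two trees agree after the heights are multiplied by $\prod_ia_i^{H_i}$. For the same reason, the tree can identify only the ordered Hurst parameters.

*The dimension.* The condition $d\ge2$ is necessary for reconstruction. For Brownian motion on $[0,1]$, reverse time within the longest complete positive excursion. This preserves both the law and the merge tree, but it changes the path.

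*Limitations.* Theorem 4 is a uniqueness theorem for the complete tree. It gives no error bound for reconstruction from a truncated tree. The rate in Theorem 5 is far slower than the rate in [1], where the coordinates are known. We do not claim that it is optimal or that the largest tables can be found efficiently, and we have not run simulations. The proofs use the smoothness of the contrast, so arbitrary increasing changes of the values are not covered.

## V. Conclusions

For $d\ge2$, the merge tree of a fractional Brownian sheet on a box almost surely determines the Hurst parameters, the box and the sample path, up to permuting and rescaling the coordinates. The ordered Hurst parameters are thus invariants of the texture under every homeomorphic deformation and every increasing $C^2$ diffeomorphism of the values. They can be estimated consistently from the sizes of additive tables of peaks. The main step is Proposition 1(iv), which bounds the accidental relations among peak heights uniformly over all pairs of windows.
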